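\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\RDTS}{\mathrm{RDTS}}
\newcommand{\TTS}{\mathrm{TTS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{A Short Proof That Rapidly Decreasing Tempered Stable Distributions
Can Be Simulated Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grabchak showed that rapidly decreasing tempered stable distributions of finite
variation can be simulated exactly. He decomposed them into three parts, one of
which requires a separate theory of simulation for truncated distributions. We
obtain his decomposition by cutting a planar region into three pieces, and we
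replace the separate theory by a fixed-point identity with a proof of a few lines.
One argument covers all $\alpha\in[0,1)$ and all $p>1$.
\end{abstract}

\section{Introduction}

Rapidly decreasing tempered stable (RDTS) distributions were proposed in
\cite{KRBF} as models for asset returns. They combine the small jumps of a stable
distribution with tails light enough for every exponential moment to exist. More
generally, an infinitely divisible distribution is called $p$-RDTS if its Gaussian
part vanishes and its L\'evy measure is
\begin{equation}\label{eq: levy}
D|x|^{-1-\alpha}e^{-a^p|x|^p}1_{[x<0]}\rd x+Cx^{-1-\alpha}e^{-b^px^p}1_{[x>0]}\rd x,
\end{equation}
with $\alpha<2$, $p>1$, $a,b>0$, and $C,D\ge0$. The RDTS case is $p=2$, and finite
variation means $\alpha<1$.

Exact simulation for $\alpha<1$ is due to Grabchak \cite{G21}. His main theorem,
Theorem \ref{thrm: decomp} below, writes the one-sided distribution with
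$\alpha\in[0,1)$ as a truncated tempered stable (TTS) variable plus two compound
Poisson variables. He handles the compound Poisson terms with two rejection
algorithms. The TTS term carries all of the infinitely many small jumps, and for it
he relies on earlier work. One can use the method of Chi \cite{Chi}, which is based
on a series expansion of the density, or the marked renewal representations of
Dassios, Lim, and Qu, with \cite{DLQ} covering $\alpha>0$ and \cite{DQL} covering
$\alpha=0$. We know of no shorter route in the literature.

This paper proves both the decomposition and the exact simulation result for which
it was devised, without using anything from these four papers. For the
decomposition taken alone the gain is slight, and we do not claim a substantial
simplification. The proof in \cite{G21} takes only a few lines, and ours performs
the same splitting on Poisson points instead of on characteristic functions. The
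real shortening is in the proof of exact simulation, Theorem \ref{thrm: sim}. The
whole theory of TTS simulation is replaced by Lemma \ref{lemma: fixed}, and the two
rejection algorithms, with their normalizing constants, are replaced by one
thinning step. We take as known only three textbook properties of Poisson processes
and the classical generators for Poisson, gamma, and stable variables.

Several of the ideas are borrowed. The closest precedent is Chi's theorem
\cite{Chi} that a nonnegative infinitely divisible variable $X$ with an explicit
L\'evy density can be simulated once one can simulate $X$ given $X\le r$. We follow
this plan, and Lemma \ref{lemma: fixed} gives a short proof of the case that we
need. The removal of large jumps by conditioning on a small sum appears in
\cite{Chi} and \cite{GLM}. The size-bias identity \eqref{eq: size bias} goes back
to Steutel \cite{Steutel}, see also Section 11 of \cite{AGK}. The passage from a
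fixed point to an algorithm is coupling from the past \cite{PW}, in the form given
in \cite{MG}; for its recursive formulation see \cite{Huber}. The thinning of jumps
by uniform marks is standard \cite{Ros}. What we add is the map \eqref{eq: map},
which we have not seen elsewhere, and the resulting short argument.

Below, $\Pois(\lambda)$ is the Poisson distribution with mean $\lambda$,
$\Ga(\beta)$ is the gamma distribution with shape $\beta$ and scale $1$, and
$U(0,1)$ is the standard uniform distribution.

\section{Simulation when $\alpha\in[0,1)$}

Let $\alpha\in[0,1)$, $p>1$, and $C>0$. We use three distributions on $[0,\infty)$,
each with a characteristic function of the form
\begin{equation}\label{eq: cf}
\exp\left\{C\int_0^\infty\left(e^{ixz}-1\right)x^{-1-\alpha}q(x)\rd x\right\},
\qquad z\in\mathbb R.
\end{equation}
The choices $q(x)=e^{-b^px^p}$, $q(x)=e^{-x}1_{[x\le1]}$, and $q(x)=e^{-x}$ give
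$\RDTS_\alpha^p(b,C)$, $\TTS_\alpha(C)$, and the classical tempered stable
distribution $\TS_\alpha(C)$, respectively. If $X_+\sim\RDTS_\alpha^p(1,Cb^\alpha)$
and $X_-\sim\RDTS_\alpha^p(1,Da^\alpha)$ are independent, then $X_+/b-X_-/a$ has
L\'evy measure \eqref{eq: levy}. It therefore suffices to study
$\mu=\RDTS_\alpha^p(1,C)$.

Let $\Pi$ be a Poisson process on $(0,\infty)^2$ with intensity
$\Lambda(\rd x,\rd u)=Cx^{-1-\alpha}\rd x\,\rd u$. For a Borel set $R$, let $S(R)$
be the sum of the $x$-coordinates of the points of $\Pi$ in $R$, and let $q_R(x)$
be the length of the vertical section of $R$ at $x$. We use the following facts
from Chapters 2 and 3 of \cite{Kingman}.
\begin{itemize}
\item[(P1)] The restrictions of $\Pi$ to disjoint sets are independent.
\item[(P2)] If $0<\Lambda(R)<\infty$, the points in $R$ are distributed as the
first $N$ terms of an iid sequence with law $\Lambda(\cdot\cap R)/\Lambda(R)$,
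where $N\sim\Pois(\Lambda(R))$ is independent of the sequence.
\item[(P3)] (Campbell's theorem.) We have
$\rE[S(R)]=C\int_0^\infty x^{-\alpha}q_R(x)\rd x$. When this is finite, $S(R)$ has
characteristic function \eqref{eq: cf} with $q=q_R$.
\end{itemize}
Consider the regions
$$
A=\{(x,u):u<e^{-x^p}\}\quad\text{and}\quad B=\{(x,u):u<e^{-x}\}.
$$
By (P3), $S(A)\sim\mu$ and $S(B)\sim\TS_\alpha(C)$. The boundary of $A$ lies above
that of $B$ for $x<1$ and below it for $x>1$.

\begin{thrm}[Grabchak \cite{G21}]\label{thrm: decomp}
Let $\alpha\in[0,1)$, $p>1$, and $C>0$. Define probability densities
$$
f_1(x)=\frac{e^{-x^p}x^{-1-\alpha}}{K_1}1_{[x>1]},\qquad
f_2(x)=\frac{(e^{-x^p}-e^{-x})x^{-1-\alpha}}{K_2}1_{[0<x<1]},
$$
where $K_1$ and $K_2$ are the integrals of the numerators over $(1,\infty)$ and
$(0,1)$, respectively. Take $X_0\sim\TTS_\alpha(C)$, $N_1\sim\Pois(CK_1)$,
$N_2\sim\Pois(CK_2)$, and $X_j\sim f_1$, $Y_j\sim f_2$ for $j\ge1$, all
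independent. Then
\begin{equation}\label{eq: decomp}
X_0+\sum_{j=1}^{N_1}X_j+\sum_{j=1}^{N_2}Y_j\sim\RDTS_\alpha^p(1,C).
\end{equation}
\end{thrm}

The constant $K_1$ is clearly positive and finite, and substituting $y=x^p$ gives
$K_1=p^{-1}\int_1^\infty e^{-y}y^{-1-\alpha/p}\rd y$. We have
$0<K_2\le1/(1-\alpha)$ because
\begin{equation}\label{eq: strip}
e^{-x}<e^{-x^p}\le1\le e^{-x}+x,\qquad 0<x<1.
\end{equation}

\begin{proof}
Cut $A$ into $A_0=B\cap\{x\le1\}$, $A_1=A\cap\{x>1\}$, and $A_2=A\setminus B$. Then
$S(A)=S(A_0)+S(A_1)+S(A_2)$, and the terms are independent by (P1). The first is
$\TTS_\alpha(C)$ by (P3). For $i=1,2$ we have
$Cx^{-1-\alpha}q_{A_i}(x)=CK_if_i(x)$, so by (P2) the other two terms are the sums
in \eqref{eq: decomp}.
\end{proof}

We now show how to simulate $X=S(A)$. A sum of $n$ independent
$\RDTS_\alpha^p(1,C/n)$ variables has law $\mu$, so, as in \cite{Hofert}, we may
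take $C$ to be small. Assume that
\begin{equation}\label{eq: small}
C\le(1-\alpha)/4.
\end{equation}
Put $W=S(A\cup B)$ and $m=\rE[X]=Cp^{-1}\Gamma((1-\alpha)/p)$. By (P3),
\begin{equation}\label{eq: mean}
m\le\rE[W]\le C\int_0^1x^{-\alpha}\rd x+C\int_1^\infty e^{-x}\rd x
\le\frac{2C}{1-\alpha}\le\frac12 .
\end{equation}

The first task is to simulate $X$ given $X\le1$. We can write $W$ in two ways:
$$
W=X+S(B\setminus A)=S(B)+S(A_2).
$$
Every point of $B\setminus A$ has $x>1$. Hence $W\le1$ exactly when $X\le1$ and
$\Pi$ has no point in $B\setminus A$, and in that case $W=X$. The absence of such
points is independent of $X$ by (P1). Thus \emph{the law of $W$ given $W\le1$ is
the law of $X$ given $X\le1$}.

The second expression lets us simulate $W$. Its terms are independent, and the
first is $\TS_\alpha(C)$. By \eqref{eq: strip}, $A_2$ lies in the strip
$\{x<1,\ e^{-x}\le u<e^{-x}+x\}$, which has $\Lambda$-measure $C/(1-\alpha)$. A
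point drawn from the normalized restriction of $\Lambda$ to this strip is
$(\xi,e^{-\xi}+U\xi)$, where $\xi=V^{1/(1-\alpha)}$ and $U,V\sim U(0,1)$ are
independent. We generate the points of the strip by (P2) and keep those in $A$.

\medskip
\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Draw $T\sim\TS_\alpha(C)$, $N\sim\Pois(C/(1-\alpha))$, and
$U_j,V_j\sim U(0,1)$ for $j\le N$, all independently. With
$\xi_j=V_j^{1/(1-\alpha)}$, set
$$
W=T+\sum_{j=1}^N\xi_j\,1_{[\exp(-\xi_j)+U_j\xi_j<\exp(-\xi_j^p)]}.
$$
\textbf{Step 2.} Output $W$ if $W\le1$. If not, start again.
\medskip

By \eqref{eq: mean} and Markov's inequality, each round succeeds with probability
at least $1/2$. The variable $T$ is classical. For $\alpha=0$ it is $\Ga(C)$. For
$\alpha>0$, draw a stable variable $L$ with
$\rE[e^{-sL}]=\exp\{-C\Gamma(1-\alpha)s^\alpha/\alpha\}$ by Kanter's formula
\cite{Kanter}, and accept it with probability $e^{-L}$, repeating until acceptance
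\cite{Brix}.

It remains to remove the conditioning. Take independent variables $U$, $J$, $Z$,
where $U\sim U(0,1)$, $J$ has density $m^{-1}Cx^{-\alpha}e^{-x^p}$ on $(0,\infty)$,
and $Z$ has the law of $X$ given $X\le1$. Note that $J\eqd G^{1/p}$ with
$G\sim\Ga((1-\alpha)/p)$. Define the random map
\begin{equation}\label{eq: map}
F(x)=\begin{cases}x+J&\text{if }1<x+J<m/U,\\ Z&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lemma: fixed}
If $X\sim\mu$ is independent of $(U,J,Z)$, then $F(X)\sim\mu$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq: cf} in $z$, which is allowed since $m<\infty$, gives
$\rE[Xe^{izX}]=m\,\rE[e^{izX}]\,\rE[e^{izJ}]$. By the uniqueness theorem for
Fourier transforms,
\begin{equation}\label{eq: size bias}
y\,\mu(\rd y)=m\,\rP(X+J\in\rd y).
\end{equation}
Since $Z\le1$ and $m/y<1$ for $y>1$, every Borel set $H\subset(1,\infty)$ satisfies
$$
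\rP(F(X)\in H)=\int_H\frac my\,\rP(X+J\in\rd y)=\mu(H).
$$
In particular, the second case of \eqref{eq: map} has probability $\mu([0,1])$.
This event is independent of $Z$, so for Borel $H\subset[0,1]$ we get
$\rP(F(X)\in H)=\mu([0,1])\rP(Z\in H)=\mu(H)$.
\end{proof}

When $U\ge m$, the map $F$ is constant and equal to $Z$. We can then evaluate
$F(X)$ without knowing $X$, which suggests a recursion. All draws and all calls use
fresh randomness.

\medskip
\noindent\textbf{Algorithm 2.}\\
\textbf{Step 1.} Draw $U\sim U(0,1)$. If $U\ge m$, go to Step 3.\\
\textbf{Step 2.} Obtain $X'$ by a new call to Algorithm 2 and draw $J$. If
$1<X'+J<m/U$, output $X'+J$ and stop.\\
\textbf{Step 3.} Output the result of Algorithm 1.

\begin{thrm}\label{thrm: sim}
Let $\alpha\in[0,1)$, $p>1$, $C>0$, and $n=\lceil4C/(1-\alpha)\rceil$. Run
Algorithm 2 independently $n$ times, with $C/n$ in place of $C$, and add the
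outputs. This procedure stops almost surely, and the sum has law
$\RDTS_\alpha^p(1,C)$. On average it uses at most $4n$ classical tempered stable
variables.
\end{thrm}

\begin{proof}
It suffices to analyze one run under \eqref{eq: small}. Let $F_k$ be the copy of
$F$ used at depth $k$ of the recursion, and let $\tau$ be the first depth at which
$U\ge m$. Then $\rP(\tau>k)=m^k$ and $\rE[\tau]=1/(1-m)\le2$. The run makes $\tau$
calls, and each uses Algorithm 1 at most once, for at most two rounds on average.
This gives termination and the bound on the cost.

Since $F_\tau$ is constant, the output is $X^*=F_1\circ\cdots\circ F_\tau(x)$ for
every $x$. Take $X\sim\mu$ independent of the maps. By Lemma \ref{lemma: fixed},
$F_1\circ\cdots\circ F_k(X)$ has law $\mu$, and it equals $X^*$ when $\tau\le k$.
Hence $|\rP(X^*\in H)-\mu(H)|\le m^k$ for every Borel set $H$ and every $k$. Now
let $k\to\infty$.
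\end{proof}

\section{Simulation when $\alpha<0$}

For completeness we recover the rest of the finite variation range, which is
elementary and is also treated in \cite{G21}. For $\alpha<0$ and any $p>0$, the
region $A$ has finite measure $\Lambda(A)=Cp^{-1}\Gamma(|\alpha|/p)$. By (P2) and
(P3), the sum $\sum_{j=1}^NG_j^{1/p}$ has characteristic function \eqref{eq: cf}
with $q(x)=e^{-x^p}$, where $N\sim\Pois(\Lambda(A))$ and $G_j\sim\Ga(|\alpha|/p)$
are independent.

\section{Discussion}

Algorithm 2 never draws the term $X_0$ of Theorem \ref{thrm: decomp}, but the same
argument simulates that term too. Under \eqref{eq: small}, take
$m=C\int_0^1x^{-\alpha}e^{-x}\rd x$, let $J$ be a $\Ga(1-\alpha)$ variable
conditioned to be at most $1$, and let $Z$ be a $\TS_\alpha(C)$ variable
conditioned to be at most $1$. The proofs then apply with $A_0$ in place of $A$,
since $A_0\subset B$ and $B\setminus A_0\subset\{x>1\}$.

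Our aim has been a short proof, and we have not compared running times with
\cite{G21}. The bound in Theorem \ref{thrm: sim} does not depend on $p$, but it
grows as $\alpha\uparrow1$. For small positive $\alpha$, the plain rejection step
for $T$ is slow, and the uniformly fast generator of \cite{Devroye} is preferable.
Because the argument uses the positivity of $X$, it does not reach
$\alpha\in[1,2)$. For that range with $p=1$, see \cite{G26}.

\end{document}
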